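\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage[noend]{algorithmic}

\newtheorem{problem}{Problem}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{example}{Example}

\newcommand{\darwin}{\textsc{Darwin}}
\newcommand{\universal}{\texttt{UniversalSearch}}
\newcommand{\onepass}{\texttt{OnePassSearch}}
\newcommand{\exhaust}{\texttt{ExhaustiveSearch}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\epsilon}
\newcommand{\mpara}[1]{\medskip\noindent{\bf #1}}

\title{The Exact Approximation Ratio of Rule Discovery\\ with a Noisy Classifier}
\author{Claude}
\date{Autonomous unpublished manuscript}

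\begin{document}
\maketitle

\begin{abstract}
Rule discovery systems label a corpus by asking an annotator to verify a few
labeling rules, chosen with the help of a noisy classifier. Galhotra, Golshan
and Tan state that their \darwin\ system finds a constant fraction of the optimal
number of positives when every rule covers logarithmically many sentences. Their
constant can be arbitrarily small, and their analysis does not account for
overlap between rules.

We determine the best possible ratio. Suppose that $b$ out of $m\gg b$ rules can
be verified and that every rule covers at least $L\gg\log m$ sentences. We assume
that the classifier's error rates are known and that the annotator accepts rules
slightly below the target precision, and we show that neither assumption can be
dropped. Let $\lambda=(\sigma/\tau)\sqrt{2(1-\tau)\ln(m/b)/L}$, where $\tau$ is the
target precision and $\sigma$ is an explicit measure of the classifier's noise. Up
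to lower-order terms, the optimal ratio is $1/(1+b\lambda)$ with unlimited
computation. In polynomial time it is $\min\{1-1/e,\,1/(1+b\lambda)\}$, unless
$\mathrm{NP}\subseteq\mathrm{BPP}$, and we attain this in nearly linear time.
Logarithmic coverage gives ratio $1-1/e-\eps$ if the budget or the number of rules
per sentence is bounded. With unrestricted overlap, a constant ratio requires
$L=\Omega(b^2\log(m/b))$, so the earlier guarantee does not hold as stated for
growing budgets.
\end{abstract}

\section{Introduction}
Weak supervision replaces hand-labeled examples by heuristic rules, each of which
labels many examples at once~\cite{snorkel,snuba}. Good rules are hard to write but
easy to recognize. The \darwin\ system of Galhotra, Golshan and Tan~\cite{darwin}
therefore generates a large hierarchy of candidate heuristics, scores the sentences
with a rough classifier, and submits $b$ heuristics to an annotator. The accepted
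heuristics should cover as many positive sentences as possible.

The main theorem of~\cite{darwin} concerns a greedy traversal called \universal.
In its model, the score of a sentence exceeds a threshold $\theta$ with probability
$\beta$ if the sentence is positive, and with probability $\beta'<\beta$ otherwise.
There are $n$ sentences and $O(n)$ heuristics, each of coverage $\Omega(\log n)$. The
theorem asserts a constant approximation with probability $1-o(1)$. The following
example shows the difficulty that such a guarantee has to overcome.

\begin{example}\label{ex:core}
We look for refund requests among support tickets. For each word $w$ in a long
list, there is a heuristic `the ticket mentions \emph{refund} or $w$'. All these
heuristics contain the same large core of positives, so the annotator accepts every
one of them. After the first query, the value of a heuristic lies entirely in its
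private part, which is mostly negative. A few private parts hold some positives, and
together these may far outnumber the core. Among the many worthless private parts,
however, some receive equally high scores by chance.
\end{example}

The existing guarantee leaves three issues open.
\begin{itemize}
\item The \textbf{constant is small}. The factor given by~\cite[Lemma~6]{darwin} is
at most $\theta\beta'/(\beta+(1-\theta)(1-\beta))$. This is about $0.05$ for
$\theta=0.5$, $\beta=0.9$, $\beta'=0.1$, and it tends to zero as false positives
become rarer.
\item \textbf{Overlap is not analyzed}. The proof estimates the score of a whole
heuristic, whereas progress depends on the part that is still uncovered. In
Example~\ref{ex:core} the two are very different.
\item \textbf{No limit is given} on the ratio that another algorithm could reach
from the same scores.
\end{itemize}

We settle these issues in terms of the quantity $\lambda$ defined
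in~\eqref{eq:lambda} below. It has order $\sqrt{\log(m/b)/L}$ when there are $m$
heuristics of coverage at least $L$. The paper makes the following contributions.
\begin{itemize}
\item We give a nearly linear-time algorithm, \onepass, with ratio
$(1-\eps)\min\{1-1/e,\,1/(1+b\lambda)\}$. Exhaustive search achieves
$(1-\eps)/(1+b\lambda)$ (Theorem~\ref{thm:main}). Thus an efficient algorithm
suffers only the worse of the computational and statistical losses, and not their
product.
\item Both ratios are optimal as functions of $b\lambda$, including the constant in
$\lambda$ (Lemma~\ref{lem:hard} and Theorem~\ref{thm:lower}). In particular, the
hypotheses of~\cite{darwin} alone do not allow any algorithm a constant ratio as
$b$ grows.
\item For $O(n)$ heuristics of coverage at least $C\log n$, \onepass\ has ratio
$1-1/e-\eps$ if either the budget or the number of heuristics per sentence is
bounded (Corollary~\ref{cor:log}).
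\item We use two hypotheses that are not stated in~\cite{darwin}: the annotator has
a small tolerance, and $\beta,\beta'$ are known. Without the first no constant ratio
is possible, and without the second no ratio above $1/2$ is possible
(Propositions~\ref{prop:tol} and~\ref{prop:rates}).
\end{itemize}

The main obstacle is that unbiased estimates of the labels are sometimes negative.
The estimated coverage is then neither monotone nor submodular, and every greedy
choice biases the scores that it leaves uncovered. We avoid both problems by reading
each score only once, in random order, while learning a fractional solution. The
method builds on stochastic optimization of the concave relaxation of
coverage~\cite{karimi} and on the Prod update~\cite{prod}.

The next sections fix the model, present and analyze the algorithm, prove the
matching bounds, and review related work.

\section{Preliminaries \& Problem Definition}\label{sec:problem}
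The corpus $S$ has $n$ sentences, of which an unknown subset $P^*$ is positive. We
write $y_s=\one[s\in P^*]$.

\mpara{Heuristics.}
The hierarchy $\cH$ is an arbitrary family of at most $m$ heuristics. A heuristic $r$
matches a known set $C_r\subseteq S$ with \emph{coverage} $|C_r|\ge L$. Its
\emph{precision} is $|C_r\cap P^*|/|C_r|$, and it is \emph{precise} if this is at
least a fixed $\tau\in(0,1)$. The set $C_0$ matched by the seed heuristic is free.
For $R\subseteq\cH$, let
\[
U(R)=C_0\cup\bigcup_{r\in R}C_r,\qquad f(R)=|U(R)\cap P^*|.
\]
Given a budget $b$, let $\OPT$ be the maximum of $f$ over sets of at most $b$ precise
heuristics. The \emph{overlap} is
$d=\min\{b,\ \max_s|\{r\in\cH:s\in C_r\}|\}$.

\mpara{Classifier.}
We use the score model of~\cite{darwin}.

\begin{definition}[Scores]
Fix $\theta\in[1/2,1)$ and $0<\beta'<\beta\le1$. Each sentence has one score
$X_s\in[0,1]$, and the scores are independent. The probability that $X_s>\theta$ is
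$\beta$ for $s\in P^*$ and $\beta'$ for $s\notin P^*$.
\end{definition}

The algorithm knows these parameters. We apply the usual correction for
class-conditional noise~\cite{natarajan}:
\[
B=\frac1{\beta-\beta'},\qquad Y_s=B\,\bigl(\one[X_s>\theta]-\beta'\bigr),\qquad
\sigma^2=B^2\beta'(1-\beta').
\]
Then $\E Y_s=y_s$, $|Y_s|\le B$, and $Y_s$ lies in an interval of length $B$. For a
negative sentence, $\E Y_s^2=\sigma^2$. Our bounds are expressed through
\begin{equation}\label{eq:lambda}
\ell=\ln\frac mb,\qquad \lambda=\frac{\sigma}{\tau}\sqrt{\frac{2(1-\tau)\ell}{L}} .
\end{equation}

\mpara{Oracle.}
The annotator is modeled as follows.

\begin{definition}[Tolerance]
An oracle has tolerance $\Delta\in(0,\tau)$ if it accepts every heuristic of precision
greater than $\tau-\Delta$. Its other answers are arbitrary.
\end{definition}

The simulated oracle of~\cite{darwin} accepts exactly the precise heuristics, with
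$\tau=0.8$. For that oracle, $\OPT$ is the value reached by an algorithm that knows
$P^*$. It has tolerance $\Delta$ whenever no precision falls in $(\tau-\Delta,\tau)$.

\mpara{Problem statement.}
We study Problem~1 of~\cite{darwin} in this model.

\begin{problem}\label{prob:cover}
Given $\cH$, $C_0$, the scores and an oracle of tolerance $\Delta$, query at most $b$
heuristics so as to maximize $f(R)$, where $R$ is the set of accepted heuristics.
\end{problem}

The computational limit is inherited from maximum coverage.

\begin{lemma}\label{lem:hard}
Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, there is no $\eps>0$ for which a randomized
polynomial-time algorithm guarantees $f(R)\ge(1-1/e+\eps)\OPT$ with probability $2/3$.
This holds even if $b\le|\cH|$, $m=|\cH|^2$ and $L=m^2$, in which case
$\ell\to\infty$ and $b\lambda\to0$.
\end{lemma}
\begin{proof}
By Feige~\cite[proof of Theorem~5.3]{feige}, it is NP-hard to distinguish set systems
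in which $b$ sets cover everything from those in which any $b$ sets cover at most a
$1-1/e+\eps/2$ fraction. Replace each element by $L$ positive sentences, and let the
seed match two of them. The oracle always accepts and the scores can be simulated, so
the assumed algorithm distinguishes the two cases.
\end{proof}

\section{The \onepass\ Algorithm}\label{sec:alg}
Algorithm~\ref{alg:main} has an accuracy parameter $\eps$. It shuffles the corpus and
cuts it into three blocks. The first block screens the heuristics, the middle block
learns distributions over the survivors, and the last block selects one of several
rounded solutions. A tolerance can always be decreased, so we assume $\Delta\le\eps$.

\begin{algorithm}[t]
\caption{\onepass}\label{alg:main}
\begin{algorithmic}[1]
\STATE Order $S$ uniformly at random as $s_1,\dots,s_n$ and set $k=\lceil\eps n\rceil$.
The first and last blocks have $k$ sentences each. The middle block has indices
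$J=\{k+1,\dots,n-k\}$.
\STATE $G\gets$ the heuristics $r$ such that $C_r$ meets the first block and the average
of $Y_s$ over the intersection is at least $\tau-\Delta/2$
\STATE \textbf{if} $|G|\le b$ \textbf{then} query all of $G$ and stop
\STATE $D\gets$ the sum of the $b$ largest coverages in $G$;\quad
$\eta\gets\sqrt{2b\ell/(\sigma^2(1-\tau)D)}$
\STATE $A\gets\{\text{a member of $G$ of largest coverage}\}$ if $b\ge1/\eps$, and
$A\gets\emptyset$ otherwise \label{line:anchor}
\STATE $W(r)\gets1$ for all $r\in G$
\FOR{$j\in J$ in increasing order}
\STATE $p_j\gets W/\sum_{r\in G}W(r)$, with loads $u_j$ given by~\eqref{eq:load}
\IF{$u_j(s_j)<1$}
\STATE $W(r)\gets W(r)(1+\eta Y_{s_j})$ for all $r\in G$ with $s_j\in C_r$
\ENDIF
\ENDFOR
\STATE Form $\lceil\ell\rceil$ independent \emph{proposals}. For each, pick $j\in J$
uniformly, draw $b-|A|$ heuristics independently from $p_j$, and add $A$.
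\STATE Query the proposal $R$ that maximizes the sum of $Y_s$ over the sentences of
$U(R)\setminus C_0$ in the last block. \label{line:select}
\end{algorithmic}
\end{algorithm}

\subsection{Learning and Rounding}
The \emph{load} of a sentence at step $j$ is
\begin{equation}\label{eq:load}
u_j(s)=1\quad(s\in C_0),\qquad
u_j(s)=b\sum_{r\in G:\,s\in C_r}p_j(r)\quad(s\notin C_0).
\end{equation}
The loop performs stochastic ascent on the concave function
$\sum_s y_s\min\{1,u(s)\}$. A sentence of load at least one counts as covered and
causes no update. For rounding we use the standard bound (see~\cite{ageev})
\begin{equation}\label{eq:round}
1-(1-q)^{i}\ \ge\ \frac ib\Bigl(1-\frac1e\Bigr)\min\{1,bq\}
\qquad(0\le q\le1,\ 1\le i\le b).
\end{equation}
It follows from concavity in $i$ and from $1-(1-q)^b\ge1-e^{-bq}$.

We maintain the total weight and pick the indices of the proposals in advance. Step
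$j$ then touches only the heuristics that match $s_j$. The algorithm therefore uses
$(n+\sum_r|C_r|)\log^{O(1)}m$ arithmetic operations. All its queries can be asked in
parallel.

\subsection{\exhaust}
If computation is unlimited, we stop after line~\ref{line:anchor} and consider all
sets $R$ with $A\subseteq R\subseteq G$ and $|R|\le b$. We query the one that maximizes
the sum of $Y_s$ over the sentences of $U(R)\setminus C_0$ outside the first block. We
call this variant \exhaust.

\subsection{Theoretical Analysis}
We assume that
\begin{equation}\label{eq:hyp}
\ell\ge c\qquad\text{and}\qquad L\Delta^2\ge c\ln m,
\end{equation}
where $c$ is a sufficiently large constant depending on $\eps,\beta,\beta',\tau$.
Replacing $\Delta$ by $\min\{\Delta,\eps\}$ affects only the value of $c$. Since $m$ is
just an upper bound on $|\cH|$, the first condition can be met by increasing $m$.

\mpara{Notation.}
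Constants in $O(\cdot)$ and $\Omega(\cdot)$ in the proofs depend only on
$\beta,\beta',\tau$, and $\eps$ is small in terms of these. An event is \emph{likely}
if it fails with probability at most $e^{-c'\ell}$, where $c'>0$ depends only on
$\eps,\beta,\beta',\tau$. Let $\cF_j$ be generated by $s_1,\dots,s_j$ and their scores.
Given $\cF_{j-1}$, the distribution $p_j$ is fixed and $s_j$ is uniform among the unread
sentences. Given $s_j$ as well, $Y_{s_j}$ has its original distribution.

The first step is a routine concentration bound, proved in the Appendix.

\begin{lemma}\label{lem:screen}
It is likely that $G$ contains all precise heuristics and that every member of $G$ has
precision greater than $\tau-\Delta$.
\end{lemma}

We work on this event, which belongs to $\cF_k$. On it, every query is accepted. If
$|G|\le b$, the algorithm obtains at least $\OPT$, so suppose that $|G|>b$. Call $R$
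\emph{feasible} if $R\subseteq G$ and $|R|\le b$. Let $R^*$ maximize $f$ over feasible
sets, padded so that $|R^*|=b$. Put
\[
V=f(R^*)\ge\OPT,\qquad x=f(A)\le V,\qquad \Gamma=\sqrt{2\sigma^2(1-\tau)\,b\ell D}.
\]
All of these are determined by $\cF_k$. The quantity $\Gamma$ will be the number of
positives lost to noise. By the choice of $\eta$,
\begin{equation}\label{eq:balance}
\frac{b\ell}{\eta}=\frac{\eta\sigma^2(1-\tau)D}{2}=\frac\Gamma2 .
\end{equation}
Every feasible $R$ satisfies
\begin{equation}\label{eq:neg}
\sum_{r\in R}|C_r|\le D,\qquad
\sum_{r\in R}|C_r\setminus P^*|\le(1-\tau+\eps)D=(1+O(\eps))(1-\tau)D.
\end{equation}
Since $D\ge bL$ and $L\ge c\ell$, both $\eta$ and $\lambda$ are $O(c^{-1/2})$. We may
thus assume $\eta\le\eps^3/(2B^2)$, $\lambda\le\eps^2$ and $k\le2\eps n$. In particular,
all weights stay positive. We write $a\gtrsim a'$ for $a\ge a'-O(\eps)(V+\Gamma)$.

The next lemma shows that the unread sentences remain representative of the corpus. It
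involves the true labels only. Define
\[
f_j(R)=\frac{n}{n-j+1}\,\bigl|U(R)\cap P^*\cap\{s_j,\dots,s_n\}\bigr| .
\]

\begin{lemma}\label{lem:suffix}
It is likely that $|f_j(R)-f(R)|\le\eps(V+\Gamma)$ for all feasible $R$ and all
$j\le n-k+1$.
\end{lemma}

Its proof is also in the Appendix. We turn to the learning loop. For $j\in J$, let
\[
a_j=\one[u_j(s_j)<1],\qquad g_j=a_j\,u_j(s_j)\,Y_{s_j}+(1-a_j)\,y_{s_j}.
\]
The variable $g_j$ is used only in the analysis. Its conditional mean is the
fractional value of $p_j$ per unread sentence:
\begin{equation}\label{eq:gbar}
\bar g_j:=\E[g_j\mid\cF_{j-1}]
=\frac1{n-j+1}\sum_{s\in\{s_j,\dots,s_n\}}y_s\min\{1,u_j(s)\}\ \ge 0 .
\end{equation}

\begin{lemma}\label{lem:regret}
It is likely that $\sum_{j\in J}g_j\gtrsim V-\Gamma$.
\end{lemma}
\begin{proof}
Let $\mu(s)\le b$ be the number of heuristics in $R^*$ that match $s$. Step $j$
multiplies the total weight by $1+\eta a_ju_j(s_j)Y_{s_j}/b$. Hence the final total is
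at most $m\exp\bigl(\frac\eta b\sum_j a_ju_j(s_j)Y_{s_j}\bigr)$. By the AM--GM
inequality, it is at least $b\prod_{r\in R^*}W(r)^{1/b}$. Taking logarithms gives
\begin{equation}\label{eq:prod}
\sum_{j\in J}a_ju_j(s_j)Y_{s_j}\ \ge\
\frac1\eta\sum_{j\in J}a_j\mu(s_j)\ln(1+\eta Y_{s_j})-\frac{b\ell}\eta .
\end{equation}

We next bound the sum on the right. For $0\le v\le\eps$ and $|z|\le\eps$, Taylor's
theorem gives
\[
(1+z)^{-v}\le1-vz+\kappa vz^2/2,\qquad
\kappa=(1+\eps)(1-\eps)^{-3}=1+O(\eps)\le 2 .
\]
Put $h(s)=1-\eps$ for positive $s$ and $h(s)=-\kappa\eta\sigma^2/2$ for negative $s$.
A positive sentence has $\E Y_s=1$ and $\eta\E Y_s^2\le\eps$. A negative sentence has
$\E Y_s=0$ and $\E Y_s^2=\sigma^2$. In both cases,
\[
\E(1+\eta Y_s)^{-v}\le e^{-v\eta h(s)} .
\]
The exponent $v_j=\eps a_j\mu(s_j)/b\in[0,\eps]$ is determined by $\cF_{j-1}$ and $s_j$.
So the partial products of $(1+\eta Y_{s_j})^{-v_j}e^{v_j\eta h(s_j)}$ form a
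nonnegative supermartingale that starts at one. By Markov's inequality, with probability
at least $1-e^{-\eps^2\ell}$,
\[
\sum_jv_j\ln(1+\eta Y_{s_j})\ge\eta\sum_jv_jh(s_j)-\eps^2\ell .
\]
Multiply this by $b/(\eps\eta)$ and substitute it in~\eqref{eq:prod}. We obtain
\[
\sum_jg_j\ \ge\ (1-\eps)\sum_jy_{s_j}\bigl(a_j\mu(s_j)+1-a_j\bigr)
-\frac{\kappa\eta\sigma^2}2\sum_{s\notin P^*}\mu(s)-(1+\eps)\frac{b\ell}\eta .
\]
By~\eqref{eq:balance} and~\eqref{eq:neg}, each of the two subtracted terms is at most
$(1+O(\eps))\Gamma/2$.

If $s_j\in U(R^*)$, then $a_j=0$ or $\mu(s_j)\ge1$. The first sum on the right is
therefore at least the number of positives of $U(R^*)$ in the middle block. By
Lemma~\ref{lem:suffix}, this number is
\[
\frac{n-k}nf_{k+1}(R^*)-\frac knf_{n-k+1}(R^*)\gtrsim V . \qedhere
\]
\end{proof}

\begin{lemma}\label{lem:mean}
It is likely that $\sum_{j\in J}\bar g_j\gtrsim V-\Gamma$.
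\end{lemma}
\begin{proof}
Any $b$ draws from $p_j$ cover at most $D$ sentences. Applying~\eqref{eq:round} with
$i=b$ and summing over sentences gives $\sum_{s\notin C_0}\min\{1,u_j(s)\}\le2D$. We have
$g_j^2\le B^2\min\{1,u_j(s_j)\}$ if $s_j\notin C_0$, and $g_j^2=y_{s_j}$ otherwise. At
least $k$ sentences are unread at each step, so
\[
\sum_{j\in J}\E[g_j^2\mid\cF_{j-1}]\le\frac nk(2B^2D+V)\le\frac{2B^2D+V}\eps .
\]
Let $z=\eps^2\eta$. Since $|zg_j|\le1$, we have
$\E[e^{zg_j}\mid\cF_{j-1}]\le\exp\bigl(z\bar g_j+z^2\E[g_j^2\mid\cF_{j-1}]\bigr)$. Apply
Markov's inequality to the resulting supermartingale. With probability at least
$1-e^{-\eps^3\ell}$,
\[
\sum_jg_j\le\sum_j\bar g_j+\eps\eta(2B^2D+V)+\eps\ell/\eta .
\]
The last two terms are $O(\eps)(V+\Gamma)$ by~\eqref{eq:balance}.
Lemma~\ref{lem:regret} completes the proof.
\end{proof}

We now pass from the fractional value to the set that is actually queried.

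\begin{lemma}\label{lem:round}
The set $\widehat R$ queried by \onepass\ has $f(\widehat R)\ge x$, and it is likely that
\begin{equation}\label{eq:key}
f(\widehat R)\gtrsim x+\alpha(V-x-\Gamma)
\end{equation}
with $\alpha=1-1/e$.
\end{lemma}
\begin{proof}
The first claim holds because $A\subseteq\widehat R$. For the second, fix the order and
the scores of the first two blocks so that the conclusions of Lemmas~\ref{lem:suffix}
and~\ref{lem:mean} hold. Let $\alpha'=(1-\eps)\alpha$. Since $b-|A|\ge(1-\eps)b$,
inequality~\eqref{eq:round} shows that a proposal $R$ drawn at index $j$ satisfies
\[
\Pr[s\in U(R)]\ge\alpha'\min\{1,u_j(s)\}+(1-\alpha')\one[s\in U(A)]
\]
for every $s$. (For $s\in U(A)$ the left side is one.) Summing over the positives among
$s_j,\dots,s_n$ and using~\eqref{eq:gbar}, we get
$\E f_j(R)\ge\alpha'n\bar g_j+(1-\alpha')f_j(A)$. Apply Lemma~\ref{lem:suffix} to both
sides and average over $j\in J$. Since $|J|\le n$ and $\bar g_j\ge0$,
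Lemma~\ref{lem:mean} yields
\[
\E f(R)\gtrsim\alpha'(V-\Gamma)+(1-\alpha')x\gtrsim x+\alpha(V-x-\Gamma).
\]
The variable $V-f(R)$ lies in $[0,V]$. By Markov's inequality, a proposal has
$f(R)\le\E f(R)-\eps V$ with probability at most $1/(1+\eps)$. It is thus likely that one
of the $\lceil\ell\rceil$ proposals satisfies~\eqref{eq:key}.

Now fix the proposals. The scores of the last block are still unread. After
multiplication by $n/k$, the sum in line~\ref{line:select} has mean
$f_{n-k+1}(R)-f_{n-k+1}(\emptyset)$. It has at most $D$ independent terms, each in an
interval of length at most $B/\eps$. By Hoeffding's inequality~\cite{hoeffding}, it
deviates from its mean by more than $\eps\Gamma$ with probability at most
\[
2\exp\bigl(-2\eps^4\Gamma^2/(B^2D)\bigr)=2\exp\bigl(-\Omega(\eps^4b\ell)\bigr).
\]
It is likely that this happens for no proposal. In that case Lemma~\ref{lem:suffix} gives
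$f(\widehat R)\gtrsim f(R)$ for every proposal $R$.
\end{proof}

The counterpart for exhaustive search follows from a union bound, given in the Appendix.

\begin{lemma}\label{lem:erm}
The set $\widehat R$ queried by \exhaust\ has $f(\widehat R)\ge x$, and it is likely
that~\eqref{eq:key} holds with $\alpha=1$.
\end{lemma}

\begin{theorem}\label{thm:main}
For every $\eps>0$ there is $c=c(\eps,\beta,\beta',\tau)$ with the following property.
Suppose that $\ell\ge c$ and $L\Delta^2\ge c\ln m$, and run the algorithms with a
sufficiently small accuracy parameter. Then for every $\cH$ and $P^*$, with probability at
least $1-e^{-\ell/c}$, all queries are accepted and the queried set $\widehat R$ satisfies:
\begin{enumerate}
\item[(a)] for \onepass,\quad
$\displaystyle f(\widehat R)\ge(1-\eps)\min\Bigl\{1-\frac1e,\ \frac1{1+b\lambda}\Bigr\}\OPT$;
\item[(b)] for \onepass,\quad
$f(\widehat R)\ge\bigl((1-1/e)(1-d\lambda)-\eps\bigr)\OPT$;
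\item[(c)] for \exhaust,\quad
$\displaystyle f(\widehat R)\ge\frac{1-\eps}{1+b\lambda}\,\OPT$.
\end{enumerate}
\end{theorem}
\begin{proof}
It suffices to show that the bounds are likely with $O(\eps)$ in place of $\eps$. We can
then rescale $\eps$ and enlarge $c$. Assume~\eqref{eq:key}, with $\alpha=1-1/e$ or
$\alpha=1$ according to the algorithm, and recall that $V\ge\OPT$. Since $bL\le D$,
\[
\Gamma=\tau\lambda\sqrt{bLD}\le\tau\lambda D .
\]

The $b$ largest members of $G$ contain at least $(\tau-\eps)D$ positives, counted with
multiplicity. Each positive is counted at most $d$ times. Hence $(\tau-\eps)D\le dV$, and so
$\Gamma\le(1+O(\eps))d\lambda V$. If $d\lambda\le1$, then~\eqref{eq:key} gives
\begin{equation}\label{eq:overlap}
f(\widehat R)\ge\bigl(\alpha(1-d\lambda)-O(\eps)\bigr)V .
\end{equation}
This proves (b), which is trivial when $d\lambda>1$. If $b<1/\eps$, then
$d\lambda\le\eps$, and~\eqref{eq:overlap} also proves (a) and (c).

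Suppose now that $b\ge1/\eps$. Then $A$ consists of a largest member of $G$, so
$x\ge(\tau-\eps)D/b$ and $\Gamma\le(1+O(\eps))b\lambda x$. Together with
$f(\widehat R)\ge x$, inequality~\eqref{eq:key} gives
\[
f(\widehat R)\ge x+\alpha\max\{0,\ V'-x-\Gamma'\}
\]
for some $V'=(1-O(\eps))V$ and $\Gamma'=(1+O(\eps))\Gamma$. Let
$\rho=\min\{\alpha,\ x/(x+\Gamma')\}$. Then
\[
f(\widehat R)\ge\rho(x+\Gamma')+\rho\max\{0,\ V'-x-\Gamma'\}\ge\rho V' .
\]
Finally, $x/(x+\Gamma')\ge(1-O(\eps))/(1+b\lambda)$. This proves (a) and (c).
\end{proof}

In the regime of~\cite{darwin}, the theorem takes the following form.

\begin{corollary}\label{cor:log}
Fix $\eps,\Delta>0$ and let $b\le|\cH|=O(n)$. There is a constant $C$ such that, if every
heuristic covers at least $Cd^2\log n$ sentences, then \onepass\ finds at least
$(1-1/e-\eps)\OPT$ positives with probability $1-n^{-\Omega(1)}$.
\end{corollary}
\begin{proof}
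Take $m=n|\cH|$, so that $\ln n\le\ell\le\ln m=O(\log n)$. For large $C$,
condition~\eqref{eq:hyp} holds and $d\lambda\le\eps/2$. Apply
Theorem~\ref{thm:main}(b) with $\eps/2$.
\end{proof}

\mpara{Discussion.}
The overlap $d$ is constant if the budget is constant. It is also constant, for any budget,
if each sentence satisfies a bounded number of heuristics. In both cases logarithmic
coverage yields the ratio $1-1/e-\eps$ for every classifier that is better than random. The
quality of the classifier affects only the coverage required. We have not optimized the
constants $c$ and $C$.

\section{Lower Bounds}\label{sec:lower}
This section shows that the term $1/(1+b\lambda)$ is exact and that our two added
hypotheses are needed. The bounds hold for adaptive randomized algorithms with unlimited
computation. In every construction the scores lie in $\{0,1\}$, and the seed matches two
sentences that are known to be positive.

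\subsection{The Planted Instance}
Let $0<\eps\le1/10$, $\ell\ge c$ and $L\ge c\ell$, with $c$ large. There are exactly $m$
heuristics. Heuristic $i$ matches a fixed set $K_i$ of $L-N$ positives and a private
\emph{petal} of $N\ge(1-\tau)L/2$ further sentences. The sets $K_i$ may overlap. Choose
distinct indices $I_1,\dots,I_b$ uniformly at random, and call these heuristics
\emph{rich}. Each sentence in a rich petal is independently positive with probability
\[
t=(1-2\eps)\,\sigma\sqrt{2\ell/N}.
\]
The other heuristics are \emph{poor}, and their petals are entirely negative. The oracle's
answer is a function of the precision of the queried heuristic. For large $c$, we have
$t\le1$, $tB/\sigma^2\le\eps/2$ and $tN\ge\ell$.

\begin{lemma}\label{lem:plant}
For every algorithm, the expected number of rich heuristics queried is at most
$3b\,e^{-\eps^2\ell/2}$.
\end{lemma}
\begin{proof}
A score in a rich petal equals one with probability $\beta'+t(\beta-\beta')$. The likelihood
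ratio of rich to poor for the scores of petal $i$ is therefore
$\Lambda_i=\prod_s(1+tY_s/\sigma^2)$, with the product taken over that petal. For
$|z|\le\eps/2$, Taylor's theorem gives
$(1+z)^{1+\eps}\le1+(1+\eps)z+\eps(1+\eps)^2z^2/2$. Hence
\[
\E_{\rm poor}\Lambda_i^{1+\eps}
\le\exp\Bigl(\frac{\eps(1+\eps)^2Nt^2}{2\sigma^2}\Bigr)\le e^{\eps(1-\eps)^2\ell},
\]
where we used $(1+\eps)(1-2\eps)\le1-\eps$. With $T=e^{(1-\eps)\ell}$, it follows that
\[
\Pr\nolimits_{\rm rich}[\Lambda_i>T]\le T^{-\eps}\,\E_{\rm poor}\Lambda_i^{1+\eps}
\le e^{-\eps^2(1-\eps)\ell}\le e^{-\eps^2\ell/2}.
\]

Condition on $I_2,\dots,I_b$, on the labels in their petals, and on the algorithm's random
bits. Then $I_1$ is uniform over the other $m-b+1\ge m/2$ indices. Let $\Pr_0$ be the law of
the scores when all these indices are poor. For a score vector $X$, let $Q(X)$ be the set of
heuristics queried when the oracle answers as if all these indices were poor. If $I_1=i$,
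the actual run agrees with that run until $i$ is queried. So $i$ is queried exactly when
$i\in Q(X)$. Given $I_1=i$, the scores have density $\Lambda_i$ with respect to $\Pr_0$.
Since $|Q(X)|\le b$,
\[
\Pr[I_1\text{ is queried}]\le e^{-\eps^2\ell/2}+\frac{2T}m\sum_i\Pr\nolimits_0[i\in Q(X)]
\le e^{-\eps^2\ell/2}+2e^{-\eps\ell}.
\]
By symmetry, the same bound holds for $I_2,\dots,I_b$.
\end{proof}

\subsection{Tightness of the Ratio}

\begin{theorem}\label{thm:lower}
For every $\eps>0$ there is $c=c(\eps,\beta,\beta',\tau)$ with the following property.
Whenever $\ell\ge c$ and $L\ge c\ell$, there is a hierarchy of $m$ heuristics of coverage
$L$, on a corpus with $m\le n\le mL$, such that for every algorithm some $P^*$ makes all
heuristics precise and forces
\[
f(R)\le\Bigl(\frac{1+\eps}{1+b\lambda}+e^{-\ell/c}\Bigr)\OPT
\]
with probability at least $1-e^{-\ell/c}$.
\end{theorem}
\begin{proof}
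Use the planted instance with all $K_i$ equal to one core $K$ of size $\lceil\tau L\rceil$,
as in Example~\ref{ex:core}, and let $C_0\subseteq K$. Every heuristic is precise. Since
$N\ge(1-\tau)L-1$, definition~\eqref{eq:lambda} gives $tN\ge(1-O(\eps))\lambda|K|$. The rich
heuristics cover all positives. As $tN\ge\ell$, the Chernoff bound makes it likely that
\[
\OPT\ge|K|+(1-\eps)btN\ge(1-O(\eps))(1+b\lambda)|K| .
\]

The oracle always accepts, so the queried set depends only on the scores and the random
bits. Given the scores and the rich indices, Bayes' rule shows that a sentence in a rich
petal is positive with probability at most $t\beta/\beta'$. By Lemma~\ref{lem:plant}, the
expected number of positives found outside $K$ is at most
$3(\beta/\beta')\,btN\,e^{-\eps^2\ell/2}$. By Markov's inequality, it is likely that this
number is at most $(1-\eps)btN\,e^{-\eps^2\ell/4}$. On these two events,
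\[
\frac{f(R)}{\OPT}\le\frac{1+O(\eps)}{1+b\lambda}+e^{-\eps^2\ell/4}.
\]
By averaging, some fixed $P^*$ gives this bound with at least the same probability. It
remains to rescale $\eps$ and enlarge $c$.
\end{proof}

Fix $\Delta$ and let $m/b$ and $L/\log m$ tend to infinity. Theorems~\ref{thm:main}
and~\ref{thm:lower} show that the best ratio attainable with probability $1-o(1)$ is
\[
\frac1{1+b\lambda}+o(1).
\]
With Lemma~\ref{lem:hard}, they show that $\min\{1-1/e,\,1/(1+b\lambda)\}$ is the best
function of $b\lambda$ that a polynomial-time algorithm can guarantee, unless
$\mathrm{NP}\subseteq\mathrm{BPP}$. In this range, a constant ratio is possible exactly when
$L=\Omega(b^2\log(m/b))$.

Now take $L=\lceil2C\ln m\rceil$ for any large constant $C$, and let $b\to\infty$ with
$b\le\sqrt m$. The instance has at most $n$ heuristics, each of coverage at least $C\ln n$,
and the oracle accepts all of them. Yet every algorithm has ratio at most
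$O(1/b)+m^{-\Omega(1)}=o(1)$. So Theorem~1 of~\cite{darwin} needs a further hypothesis, such
as the bound on overlap in Corollary~\ref{cor:log}. \darwin\ does retrain its classifier
between queries, but the assumptions of that theorem allow retraining to return the same
scores.

\subsection{Necessity of the Assumptions}
Theorem~\ref{thm:main} asks for a tolerance of order $\sqrt{\log m/L}$. The next result shows
that this order is necessary when $b\le m^{1-\Omega(1)}$, even if there is no overlap.

\begin{proposition}\label{prop:tol}
Let $\ell\to\infty$, let $L\ge c\ell$ for a large constant $c$, and let
$0<\Delta\le\tau\lambda/2$. For every algorithm there is an instance with pairwise disjoint
heuristics and an oracle of tolerance $\Delta$ on which $f(R)=o(\OPT)$ with probability
$1-o(1)$. The same holds for the oracle that accepts exactly the precise heuristics.
\end{proposition}
\begin{proof}
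Use the planted instance with $\eps=1/10$ and disjoint sets $K_i$ of size
$\lfloor(\tau-\Delta)L\rfloor$. Let the tolerant oracle accept exactly the precisions above
$\tau-\Delta$. Both oracles reject every poor heuristic. By Lemma~\ref{lem:plant},
$\E f(R)\le2+3bLe^{-\ell/200}=o(bL)$.

Since $N\ge(1-\tau)L$, a rich petal has $tN\ge0.8\,\tau\lambda L$ positives in expectation. Its
heuristic is precise once the petal has $\Delta L+1\le0.6\,\tau\lambda L$ positives. By the
Chernoff bound, this has probability $1-o(1)$. Hence, with probability $1-o(1)$, at least $b/2$
rich heuristics are precise and $\OPT\ge\tau bL/2$.
\end{proof}

\begin{proposition}\label{prop:rates}
Fix $0<\beta'_2<\beta'_1<\beta$. An algorithm that knows only that
$\beta'\in\{\beta'_1,\beta'_2\}$ cannot guarantee any fixed ratio above $1/2$ with probability
$1-o(1)$. This holds even if all heuristics are precise and $L$ is arbitrarily large in terms of
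$b$ and $m$.
\end{proposition}
\begin{proof}
Let $b\to\infty$ and $N\ge b$. Take $2b$ heuristics with a common positive core of size
$\lceil\tau N/(1-\tau)\rceil$. Half of them have a \emph{small} private petal of
$\lceil N/\sqrt b\rceil$ positives. The others have a \emph{large} private petal of $N$ sentences.
In the first world, $\beta'=\beta'_1$ and the large petals are negative. In the second,
$\beta'=\beta'_2$ and each sentence of a large petal is independently positive with probability
$q=(\beta'_1-\beta'_2)/(\beta-\beta'_2)$. The scores have the same law in both worlds, and the
oracle always accepts.

One of the two types receives at most $b/2$ queries with probability at least $1/2$. If it is the
small type, consider the first world. There the core has $O(N)=o(N\sqrt b)$ sentences, so that
event gives $f(R)\le(1/2+o(1))\OPT$. If it is the large type, consider the second world. With
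probability $1-o(1)$, every large petal has $(1+o(1))qN$ positives, while there are only
$O(N\sqrt b)=o(bN)$ other positives. Again $f(R)\le(1/2+o(1))\OPT$ with probability at least
$1/2-o(1)$.
\end{proof}

\section{Related Work}\label{sec:related}
The closest earlier result is Theorem~1 of~\cite{darwin}, from which we take the problem and the
score model. We are not aware of a later approximation guarantee or statistical lower bound for
this problem. Our work also draws on three neighboring areas.

\smallskip\noindent\textbf{Weak Supervision.}
Snorkel~\cite{snorkel} combines rules written by experts, and Snuba~\cite{snuba} derives rules from
a labeled sample. Later interactive systems ask users to judge proposed rules~\cite{iws}, to write
rules for selected examples~\cite{nemo}, or to label both rules and examples~\cite{interval}. Their
selection strategies are evaluated mainly by experiment.

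\smallskip\noindent\textbf{Coverage and Submodular Maximization under Noise.}
With exact labels, the concave relaxation of coverage can be rounded with ratio
$1-1/e$~\cite{ageev}, and this is optimal~\cite{feige}. Karimi, Lucic, Hassani and
Krause~\cite{karimi} apply stochastic gradient ascent to that relaxation and then round. We follow
the same plan. They obtain $(1-1/e)\OPT-\eps$ in expectation from sufficiently many independent
samples, each of which is a monotone submodular function. Our samples are signed, and there is only
one per sentence. The question here is what this fixed supply of data permits.

Hassidim and Singer~\cite{hs}, and later work~\cite{huang,bhawalkar}, approach $1-1/e$ when the value
of each \emph{set} carries independent persistent noise. In our problem the noise sits on the covered
\emph{elements}, so overlapping solutions share their errors. Theorem~\ref{thm:lower} shows that
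$1-1/e$ can then be out of reach.

\smallskip\noindent\textbf{Online Learning and Statistics.}
Our update is the Prod rule of Cesa-Bianchi, Mansour and Stoltz~\cite{prod}, and~\eqref{eq:prod} is its
potential argument applied to $b$ comparators. Choosing a random iterate and validating it is an
online-to-batch conversion~\cite{o2b}. Shamir~\cite{shamir} analyzed such conversions for sampling
without replacement. Natarajan et al.~\cite{natarajan} use unbiased label corrections, including in
online learning with losses that are convex only in expectation. The truncated likelihood ratio in
Lemma~\ref{lem:plant} is a standard device, and the scale $\sqrt{2\ell}$ is familiar from sparse signal
detection~\cite{dj}.

\section{Conclusion}
We determined the approximation ratio of rule discovery from one noisy score per sentence, given known
error rates and a slightly tolerant oracle. It is $1/(1+b\lambda)$ with unlimited computation, and a
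nearly linear-time algorithm attains the smaller of this value and $1-1/e$. Logarithmic coverage suffices
for $1-1/e-\eps$ when overlap is bounded, while in general the required coverage grows with the square of
the budget. Our results are theoretical. They do not cover correlated scores, or retraining that supplies
new information about the labels.

\appendix
\section{Proof of Lemma~\ref{lem:screen}}
We use Hoeffding's comparison theorem~\cite[Theorem~4]{hoeffding}: the expectation of a continuous convex
function of a sample sum is no larger without replacement than with replacement. In particular, the
Chernoff and Hoeffding bounds hold for sampling without replacement.

\begin{proof}
Fix $r$, and let $w$ be the number of sentences of $C_r$ in the first block. Its mean is at least $\eps L$,
so $w\ge\eps L/2$ except with probability $e^{-\eps L/8}$. Given $w$, these sentences form a uniform
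$w$-subset of $C_r$. Their fraction of positives differs from the precision of $r$ by less than $\Delta/4$,
except with probability $2e^{-w\Delta^2/8}$. Given the subset, the average of $Y_s$ differs from that
fraction by less than $\Delta/4$, except with probability $2e^{-w\Delta^2/(8B^2)}$. When both estimates hold,
$r$ is kept if it is precise and discarded if its precision is at most $\tau-\Delta$. By~\eqref{eq:hyp}, the
total failure probability is at most
\[
5m\exp\bigl(-\eps L\Delta^2/(16B^2)\bigr)\le1/m\le e^{-\ell}. \qedhere
\]
\end{proof}

\section{Proof of Lemma~\ref{lem:suffix}}
\begin{proof}
We prove a bound for all $R\subseteq\cH$ with $|R|\le b$, without conditioning on the first block. Fix such
an $R$ and put $q_j=f_j(R)/n$. This is the fraction of $\{s_j,\dots,s_n\}$ that lies in $U(R)\cap P^*$. It is
a martingale in $j$, with $q_1=f(R)/n$. The variable $kq_{n-k+1}$ counts the successes in $k$ draws without
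replacement. For $z=\pm\eps$, the comparison theorem gives
\[
\E e^{zk(q_{n-k+1}-q_1)}\le e^{kq_1(e^z-1-z)}\le e^{\eps^2kq_1}.
\]
Apply Doob's maximal inequality to the submartingales $e^{zk(q_j-q_1)}$. Except with probability
$2e^{-3b\ell}$, we have $\eps k|q_j-q_1|\le\eps^2kq_1+3b\ell$ for all $j\le n-k+1$. Multiplying by
$n/(\eps k)\le\eps^{-2}$ gives
\[
|f_j(R)-f(R)|\le\eps f(R)+3b\ell/\eps^2 .
\]
There are at most $(em/b)^b\le e^{2b\ell}$ sets $R$, so it is likely that this holds for all of them. For
feasible $R$ we have $f(R)\le V$. By~\eqref{eq:balance},
$3b\ell/\eps^2=3\eta\Gamma/(2\eps^2)\le\eps\Gamma$.
\end{proof}

\section{Proof of Lemma~\ref{lem:erm}}
\begin{proof}
The first claim holds because $A\subseteq\widehat R$. Fix the order and the scores of the first block so that
the conclusion of Lemma~\ref{lem:suffix} holds. Let $\widehat F(R)$ be the sum that \exhaust\ maximizes, and let
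$F(R)$ be its mean. For feasible $R$,
\begin{equation}\label{eq:F}
F(R)=\frac{n-k}n\bigl(f_{k+1}(R)-f_{k+1}(\emptyset)\bigr)=f(R)-f(\emptyset)\pm O(\eps)(V+\Gamma).
\end{equation}
We have $e^z\le1+z+(1+\eps)z^2/2$ for $|z|\le\eps$. So $\E e^{\eta Y_s}$ is at most $e^{(1+\eps)\eta}$ for
positive $s$, and at most $e^{(1+\eps)\eta^2\sigma^2/2}$ for negative $s$. By~\eqref{eq:balance}
and~\eqref{eq:neg},
\[
\E e^{\eta\widehat F(R)}\le\exp\Bigl(\eta\bigl[(1+\eps)F(R)+(1+O(\eps))\Gamma/2\bigr]\Bigr).
\]
There are at most $(em/b)^b\le e^{(1+\eps)b\ell}$ feasible sets. By Markov's inequality and a union bound, except
with probability $e^{-\eps b\ell}$, all of them satisfy
\[
\widehat F(R)\le(1+\eps)F(R)+(1+O(\eps))\frac\Gamma2+(1+2\eps)\frac{b\ell}\eta
=(1+\eps)F(R)+(1+O(\eps))\Gamma .
\]

Next we choose a comparator $R'$ that contains $A$. If $A=\emptyset$, let $R'=R^*$. Otherwise $b\ge1/\eps$, and
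some member of $R^*$ can be removed at a loss of at most $V/b\le\eps V$. Let $R'$ be obtained by removing it and
adding $A$. In both cases $R'$ is feasible and $f(R')\ge(1-\eps)V$. The sum $\widehat F(R')$ has at most $D$
independent terms. By Hoeffding's inequality, $\widehat F(R')\ge F(R')-\eps\Gamma$ except with probability
$e^{-\Omega(\eps^2b\ell)}$.

Since $\widehat F(\widehat R)\ge\widehat F(R')$ and $F(\widehat R)\le V$, we get
$F(\widehat R)\gtrsim F(R')-\Gamma$. By~\eqref{eq:F}, this gives $f(\widehat R)\gtrsim V-\Gamma$, which
is~\eqref{eq:key} with $\alpha=1$.
\end{proof}

\end{document}
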